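# Which Ambiguity Sets Reduce Exactly: Optimal Transport from Projections and Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein balls reduce exactly: projecting a ball gives the ball around the projected center. Recent work identifies the losses to which this property extends. We ask which ambiguity sets have it. We study rules that attach an ambiguity set to each nominal distribution in every dimension, under an $\ell_a$ ground norm.

Suppose first that the one-dimensional problem bounds the worst-case expectation of functions of a linear score, and that appending unused features never lowers a worst-case expectation. Then every set with a finitely supported center lies in a transport ball. Up to a universal constant and a factor for the range of the data, its radius is the width of the rule on Bernoulli data. Hence a set built from $N$ points of $[0,1]^n$ can contain a given bounded density on the cube only if this width is at least of order $N^{-1/n}$.

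Under weak compactness and an absolute continuity condition, we then show that the rules commuting with all affine metric projections, scalar and vector-valued, are precisely those that reweight and displace the nominal points within a budget. Among metrics with weakly compact balls, exact linear reduction characterizes optimal transport metrics. Within that class, for $1<a<\infty$, exact reduction of the norm loss forces the cost to depend only on the length of the displacement. For a nondegenerate transport metric, an exact regularization formula for one differentiable, strictly convex loss satisfying a growth condition forces a multiple of a type-$p$ Wasserstein metric in the dimension of that loss.

## 1 Introduction

Distributionally robust optimization (DRO) surrounds a nominal distribution $F_0$ on $\mathbb R^n$ with an ambiguity set $\mathcal A(F_0)$. A loss $f$ is then evaluated by its worst-case risk

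$$\sup_{F\in\mathcal A(F_0)}\rho^F(f(\xi)).\tag{1}$$

If $\mathcal A(F_0)$ is a type-$p$ Wasserstein ball and $f$ is linear, (1) equals a problem of the same kind on the real line (Mao et al. (2022); Wu et al. (2022); Aolaritei et al. (2023)). Huang et al. (2026) name this property *projection equivalence*. They prove that it holds for all monotone risk functionals precisely when $f$ is Lipschitz and

$$\sup_{\|y\|\le\varepsilon}f(x+y)=f(x)+\mathrm{Lip}(f)\,\varepsilon\qquad\text{for all }x\in\mathbb R^n,\ \varepsilon>0,\tag{2}$$

and they use it to obtain exact regularization formulas. The linear case rests on the identity

$$T_\#\mathcal A(F_0)=\mathcal A(T_\#F_0).\tag{3}$$

Wasserstein balls satisfy (3) whenever $T$ is a normalized linear score or a map that discards coordinates. Thus it does not matter whether one reduces the data before or after forming the ambiguity set.

These results fix the ambiguity set and vary the loss. They leave open whether exact reduction and regularization are special to the Wasserstein metric. Identity (3) also holds for $\phi$-divergence balls, and mean–covariance sets have a similar property (Popescu (2007)).

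The question has a statistical side. For $n\ge3$, a type-1 Wasserstein ball around $N$ samples needs a radius of order $N^{-1/n}$ to contain a bounded density on the cube (Dudley (1969); Fournier and Guillin (2015)). The max-sliced ball has the same scalar projections (Olea et al. (2022); Wu et al. (2022)) and needs only order $N^{-1/2}$ (Boedihardjo (2024)). One might hope for an ambiguity set that combines this rate with (3). We show that none exists, because (3) itself produces a transport plan.

The transport models that appear in our answers are known. They include minimal metrics (Rachev (1991)), weak transport (Gozlan et al. (2017)) and unbalanced transport (Liero et al. (2018)). The closest work in DRO is Blanchet et al. (2023), who write Wasserstein, divergence and Sinkhorn models as instances of one lifted transport problem. Perrone (2025) studies the lifting of couplings that underlies (3). These works start from a transport construction and derive its properties. We derive the construction from the property, in the spirit of the characterization of the Fisher metric by Chentsov (1982). We know of no earlier result of this kind for projection equivalence.

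**Our contributions.**

1. **A transport bound without regularity.** Two inequalities implied by (3) place every ambiguity set with a finitely supported center inside a transport ball, with a dimension-free constant (Theorem 1). All rules satisfying them suffer the curse of dimensionality when used as confidence regions (Corollary 1).

2. **Complete characterization.** Under weak compactness and an absolute continuity condition, we find all rules satisfying (3) for all affine metric projections (Theorem 2). For metrics with weakly compact balls that also scale with the data, the solutions are exactly the optimal transport metrics (Theorem 3).

3. **A converse to projection equivalence.** Among those metrics, for $\ell_a$ norms with $1<a<\infty$, the losses (2) reduce exactly if and only if the transport cost is a monotone norm of the displacement length. It suffices to test the loss $\|x\|$ in each dimension (Theorem 4).

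4. **A converse to regularization.** For a nondegenerate transport metric, suppose that the worst-case expectation of one differentiable, strictly convex loss, subject to a growth condition, depends only on its nominal expectation and the radius. Then, in the dimension of that loss, the metric is a multiple of $\mathrm W_p$ and the loss is a shifted $p$th power of the norm (Theorem 5).

## 2 Preliminaries

Fix $a\in[1,\infty]$ and give every $\mathbb R^n$ the $\ell_a$ norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$. Let $\mathcal M(\mathbb R^n)$ be the set of Borel probability measures on $\mathbb R^n$. All spaces of measures carry the weak topology. Probability spaces are atomless and are enlarged when necessary. We write $\mathrm{law}(X)$ for the distribution of $X$, $T_\#F$ for a pushforward, and $\beta_\#F$ for the pushforward under $x\mapsto\beta^\top x$. Metrics on $\mathcal M(\mathbb R^n)$, including $\mathrm W_p$, may take the value $\infty$.

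An *ambiguity rule* $\mathcal A$ assigns a nonempty set $\mathcal A(F_0)\subseteq\mathcal M(\mathbb R^n)$ to every $F_0\in\mathcal M(\mathbb R^n)$, for every $n$. The balls of a fixed radius for any discrepancy form a rule.

A *reduction*, or affine metric projection, is an affine map $T:\mathbb R^n\to\mathbb R^k$ whose linear part sends the closed unit ball onto the closed unit ball. Translations, coordinate selections and scores $\beta^\top x$ with $\|\beta\|_*=1$ are reductions. A rule is *projective* if (3) holds for every reduction and every $F_0$.

A change of units gives any rule a radius. With $\zeta\sim F_0$, set

$$\mathcal A(F_0,\varepsilon):=\{\mathrm{law}(\varepsilon\xi):\mathrm{law}(\xi)\in\mathcal A(\mathrm{law}(\zeta/\varepsilon))\},\qquad\varepsilon>0.$$

For a projective rule, every reduction $T$ and every $c>0$ satisfy

$$(cT)_\#\mathcal A(F_0,\varepsilon)=\mathcal A((cT)_\#F_0,c\varepsilon).\tag{4}$$

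This is the set-level equivalence of Huang et al. (2026) for linear maps, except that we also require it for vector-valued reductions.

For $p\in[1,\infty)$ and $\tau\in[1,\infty]$, define

$$[X]_{p,\tau}:=\big(\mathbb E[\min\{|X|,\tau\}^p]\big)^{1/p}.$$

This functional is subadditive, and $[tX]_{p,\tau}\le\max\{1,|t|\}[X]_{p,\tau}$. Let $\mathrm W_{p,\tau}(G,G')$ be the infimum of $[X-X']_{p,\tau}$ over couplings of $G,G'\in\mathcal M(\mathbb R)$. It is a metric whose closed balls are convex and weakly closed. The choice $\tau=\infty$ gives $\mathrm W_p$, while $\mathrm W_{1,1}$ is bounded by both $\mathrm W_1$ and the total variation distance. The *Bernoulli width* of a rule is

$$w_{p,\tau}:=\sup\{\mathrm W_{p,\tau}(G,G_0):G_0(\{0,1\})=1,\ G\in\mathcal A(G_0)\}.$$

Risk functionals are real-valued, law-invariant, and defined on all real random variables. A risk functional $\rho$ is *monotone* if $X\le Y$ implies $\rho(X)\le\rho(Y)$.

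## 3 Exact Reduction for General Ambiguity Sets

We consider three nested classes: arbitrary rules, regular rules, and metric balls. The description becomes more explicit as the class narrows. All proofs are in the Appendix.

### 3.1 Arbitrary Rules

Our first result uses only two consequences of (3). Write $V(F_0;\varphi)=\sup_{F\in\mathcal A(F_0)}\mathbb E^F[\varphi]$. For finitely supported nominal distributions and bounded continuous $\varphi$, we require the following.

- **(U) One-dimensional upper bound.** If $\|\beta\|_*=1$, then $V(F_0;\varphi(\beta^\top\cdot))\le V(\beta_\#F_0;\varphi)$.
- **(E) Extension.** If $P$ discards coordinates and $P_\#\widetilde F_0=F_0$, then $V(F_0;\varphi)\le V(\widetilde F_0;\varphi\circ P)$.

Condition (E) says that a decision cannot be made to look safer by recording features that its loss does not use.

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $\mathcal A$ satisfy (U) and (E), and let $p\in[1,\infty)$ and $\tau\in[1,\infty]$. For every finitely supported $F_0\in\mathcal M(\mathbb R^n)$ and every $F\in\mathcal A(F_0)$, there is a coupling $\zeta\sim F_0$, $\xi\sim F$ such that*

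$$[\beta^\top(\xi-\zeta)]_{p,\tau}\le C\,w_{p,\tau}\max\Big\{1,\max_{x\in\operatorname{supp}F_0}|\beta^\top x|\Big\}\qquad\text{for all }\|\beta\|_*=1.\tag{5}$$

A single coupling works for all directions. Summing over coordinates therefore bounds a full $n$-dimensional transport cost. The theorem assumes no convexity, compactness, continuity or translation invariance of the rule.

The bound is optimal up to $C$. For the Euclidean norm, consider the rule allowing every $\mathrm{law}(\zeta+\Delta)$ with $\sup_{\|\beta\|=1}\mathbb E|\beta^\top\Delta|^p\le r^p$. It is projective and has $w_{p,\infty}=r$. For $p=2$ it is a subspace robust Wasserstein ball (Paty and Cuturi (2019)). The last factor in (5) cannot be dropped when $\tau=\infty$, since a Kullback–Leibler ball has finite width and moves mass between arbitrarily distant atoms.

**Corollary 1.** *There is a universal constant $c>0$ with the following property. Let $\mathcal A$ satisfy (U) and (E), and let $F_0$ be supported on at most $N$ points of $[0,1]^n$. If $\mathcal A(F_0)$ contains a distribution on $[0,1]^n$ with density at most $D$, then*

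$$w_{1,1}\ge c\,(DN)^{-1/n}.$$

The statement is deterministic, so it applies however the rule is tuned to $n$ and $N$. For fixed $n\ge3$, type-1 Wasserstein balls attain this order in $N$ (Fournier and Guillin (2015)). Measured by Bernoulli width, they are therefore rate-optimal confidence regions among all rules satisfying (U) and (E).

*Remark 1.* The Euclidean max-sliced type-1 ball of radius $r$ satisfies (U) and has $w_{1,1}\le r$. It achieves coverage with $r=O(N^{-1/2})$. By Corollary 1 with $n=3$, it violates (E) for small $r$, and hence for every $r>0$ by rescaling. Scalar projections alone therefore do not force a transport bound. Corollary 1 concerns coverage, and it is compatible with the risk bounds for affine decisions in Wu et al. (2022), which do not require coverage.

### 3.2 Regular Rules

We now replace the inclusion in Theorem 1 by an exact description. Call a rule *regular* if the following hold for every $F_0$.

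- **(R1)** The set $\mathcal A(F_0)$ is weakly compact.
- **(R2)** If $\varepsilon_j\downarrow0$ and $F_j\in\mathcal A(F_0,\varepsilon_j)$ converges weakly to $F$, then $F\ll F_0$.

Condition (R2) holds if the sets shrink to their center, and it also permits pure reweighting. It follows from the one-dimensional bound for Lipschitz losses that Huang et al. (2026) take as their starting point.

**Proposition 1.** *Let $\mathcal A$ be projective and satisfy (R1). If $f_\#\mathcal A(F_0)\subseteq\mathcal A(f_\#F_0)$ for all $F_0$ and all real-valued 1-Lipschitz $f$, then $\mathcal A$ is regular.*

A *budget* is a sequence $(\mathcal K_n)_{n\ge1}$ with two properties. Each $\mathcal K_n$ is a nonempty, weakly compact set of laws of random finite nonnegative measures $K$ on $\mathbb R^n$ with $\mathbb E[K(\mathbb R^n)]=1$. For each linear reduction $Q:\mathbb R^n\to\mathbb R^k$,

$$\mathcal K_k=\{\mathrm{law}(Q_\#K):\mathrm{law}(K)\in\mathcal K_n\}.$$

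**Theorem 2.** *An ambiguity rule is regular and projective if and only if there is a budget such that, for all $n$ and $F_0\in\mathcal M(\mathbb R^n)$,*

$$\mathcal A(F_0)=\big\{\mathbb E[\delta_\zeta*K]:\ \zeta\sim F_0,\ \mathrm{law}(K)\in\mathcal K_n\big\}.\tag{6}$$

*Here $*$ denotes convolution, and the joint law of $(\zeta,K)$ is otherwise unrestricted.*

In (6), an adversary multiplies the weight of the nominal point $\zeta$ by $K(\mathbb R^n)$ and spreads that weight over displacements according to $K$. The constraint is on the distribution of these actions. It does not involve $F_0$ or the points at which the actions are used.

**Example 1.** Let $\phi:[0,\infty)\to[0,\infty]$ be convex, lower semicontinuous and superlinear, with $\phi(1)=0$.

(i) Taking $K=\delta_\Delta$ with $\mathbb E\|\Delta\|^p\le r^p$ gives Wasserstein balls.

(ii) Taking $K=L\delta_0$ with $\mathbb E[\phi(L)]\le r$ gives $\phi$-divergence balls.

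(iii) Taking $K=L\delta_\Delta$ with $\mathbb E[\phi(L)+L\|\Delta\|^p]\le r$ gives joint perturbations of likelihood and outcome, as in Blanchet et al. (2023).

(iv) For the Euclidean norm, let $K$ be a probability measure. Bounding its expected relative entropy with respect to a centered isotropic Gaussian gives Sinkhorn balls (Wang et al. (2021)). Requiring mean zero and bounding its expected second moment gives martingale balls (Li et al. (2022)).

Condition (R2) cannot be omitted. The rule whose only element is $\mathrm{law}((\zeta+\zeta')/2)$, with $\zeta,\zeta'\sim F_0$ independent, is compact and projective but is not of the form (6).

### 3.3 Metric Balls

Let $d=(d_n)$ be a family of metrics on the spaces $\mathcal M(\mathbb R^n)$, with closed balls $\mathbb B_d(F_0,\varepsilon)$. In this case the budget reduces to a constraint on a single random displacement.

A *displacement body* is a sequence of nonempty, weakly compact sets $\mathcal D_n\subseteq\mathcal M(\mathbb R^n)$ with two properties. We have $Q_\#\mathcal D_n=\mathcal D_k$ for each linear reduction $Q:\mathbb R^n\to\mathbb R^k$, and the random vectors with law in $\mathcal D_n$ form a convex set. The *gauge* of the body is

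$$\mathcal N_n(\Delta):=\inf\{r>0:\mathrm{law}(\Delta/r)\in\mathcal D_n\}.$$

We call $d$ a *transport metric* if, for some displacement body,

$$d_n(F_0,F)=\min\{\mathcal N_n(\xi-\zeta):\zeta\sim F_0,\ \xi\sim F\}.\tag{7}$$

**Theorem 3.** *For a family of metrics $d$, the following statements are equivalent.*

*(i) The balls $\mathbb B_d(F_0,\varepsilon)$ are weakly compact and satisfy (4) for all $F_0$, all reductions $T$, and all $c,\varepsilon>0$.*

*(ii) The family $d$ is a transport metric.*

*In this case $\mathcal N_n(\Delta)=d_n(\delta_0,\mathrm{law}(\Delta))$. Moreover, every displacement body defines a family of metrics through (7).*

Statement (i) does not mention couplings. It nevertheless implies that all distances are obtained from distances to a point mass by solving a transport problem.

## 4 From Transport to Wasserstein Metrics

Transport metrics include $\mathrm W_p$, its Orlicz analogues (Sturm (2011)), and, for the Euclidean norm, the subspace robust metric of Section 3.1. The two main properties studied by Huang et al. (2026) distinguish among them.

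### 4.1 Projection Equivalence for Nonlinear Losses

We say that a Lipschitz loss $f$ *reduces exactly under $d$* if

$$\sup_{F\in\mathbb B_d(F_0,\varepsilon)}\rho^F(f(\xi))=\sup_{G\in\mathbb B_d(f_\#F_0,\,\mathrm{Lip}(f)\varepsilon)}\rho^G(X)\tag{8}$$

for all monotone $\rho$, all $F_0$ and all $\varepsilon>0$.

**Theorem 4.** *Let $1<a<\infty$ and let $d$ be a transport metric. The following statements are equivalent.*

*(i) In every dimension, every loss satisfying (2) reduces exactly under $d$.*

*(ii) In every dimension, the loss $f(x)=\|x\|$ reduces exactly under $d$.*

*(iii) We have $\mathcal N_n(\Delta)=\mathcal N_1(\|\Delta\|)$ for all $n$ and $\Delta$, and $\mathcal N_1(X)\le\mathcal N_1(Y)$ whenever $0\le X\le Y$.*

The metrics in (iii) are obtained from $\mathrm W_p$ by replacing the $L^p$ norm with a monotone law-invariant norm, possibly infinite-valued. The subspace robust metric fails (iii). Thus the nonlinear reductions of Huang et al. (2026) detect a feature of Wasserstein metrics that linear reductions miss.

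### 4.2 Exact Regularization

The square-root LASSO identity (Blanchet et al. (2019)) and Theorem 5 of Huang et al. (2026) express a worst-case expectation through the nominal expectation and the radius. We now assume only that some formula of this kind exists. Neither its shape nor an exponent $p$ is specified.

**Theorem 5.** *Let $d$ be a transport metric that is nondegenerate, meaning that $\mathcal D_1\ne\{\delta_0\}$. Fix $n$, and let $f:\mathbb R^n\to\mathbb R$ be differentiable and strictly convex. Assume that, for some $\theta>2$ and $r_0>0$,*

$$f(2x)\ge\theta f(x)>0\qquad\text{whenever }\|x\|\ge r_0.\tag{9}$$

*The following statements are equivalent.*

*(i) There are $\varepsilon_0>0$ and a real-valued function $\Phi$ such that, for all finitely supported $F_0$ and all $\varepsilon\in(0,\varepsilon_0]$,*

$$\sup_{F\in\mathbb B_d(F_0,\varepsilon)}\mathbb E^F[f]=\Phi\big(\mathbb E^{F_0}[f],\varepsilon\big).$$

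*(ii) There are $p\in(1,\infty)$, $c,\kappa>0$, $b\in\mathbb R$ and $x_0\in\mathbb R^n$ such that*

$$d_n=\mathrm W_p/c\qquad\text{and}\qquad f(x)=b+\kappa\|x-x_0\|^p.$$

Condition (9) covers powers above one, sums of such powers, and faster-growing losses such as $\cosh\|x\|$. Together, Theorems 3 and 5 derive the type-$p$ Wasserstein metric from compact balls, exact linear reduction and one regularization formula.

## 5 Conclusion

Exact reduction, once it includes marginals, forces a transport structure on ambiguity sets. For arbitrary rules and finitely supported centers this holds up to a universal constant and a factor for the range of the data. For regular rules it holds exactly. Nonlinear projection equivalence and exact regularization then narrow the metrics down to the Wasserstein family. The same structure shows that the slow coverage rate of Wasserstein balls is shared by every projective rule.

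Our arguments compare different dimensions. For example, the proof of Theorem 1 appends $N+1$ features to $N$ data points. We do not treat rules defined only up to a fixed dimension, and for nonregular rules we prove only the inclusion in Theorem 1.

## A Appendix: Proofs of the Main Results

### A.1 Proofs for Section 3

The proof of Theorem 1 uses the fact that a linear form with nearly Boolean values is close to a coordinate. The next lemma is a variant of the theorem of Friedgut et al. (2002). The device of splitting the sum into two independent parts follows Jendrej et al. (2015). We use two biased input distributions to control the error in an arbitrary direction $u$.

Write $h(t)=\operatorname{dist}(t,\{0,1\})$ and $c_0=1/576$. For $y\in\mathbb R^N$, let $j(y)$ be the first index maximizing $|y_i|$.

**Lemma A1.** *Let $y\in\mathbb R^N$ and $u\in[-1,1]^N$. Let $B$ and $B'$ be random vectors in $\{0,1\}^N$, each with independent entries, such that $\mathbb EB_i=1/3$ and $\mathbb EB_i'=1/3+u_i/6$. Set*

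$$H=|\mathbf 1^\top y-1|+h(B^\top y)+h(B'^\top y),\qquad e=|u^\top y-u_{j(y)}|.$$

*Then $\mathbb P(H\ge c_0e)\ge c_0$.*

*Proof.* Assume $e>0$, and put $j=j(y)$ and $\sigma^2=\sum_{i\ne j}y_i^2$.

*Case 1: $\sigma\ge e/92$.* Rank the indices by decreasing $|y_i|$, with $j$ first, and split them into odd and even ranks. In each group, $\sum y_i^2\ge\sigma^2/2$. Write $B^\top y=X_1+X_2$ accordingly, and let $(\widetilde X_1,\widetilde X_2)$ be an independent copy of $(X_1,X_2)$.

The difference of two independent Bernoulli$(1/3)$ variables is symmetric, with second and fourth moments $4/9$. Hence $X_k-\widetilde X_k$ has second moment $v_k\ge2\sigma^2/9$ and fourth moment at most $3v_k^2$. The Paley–Zygmund inequality gives

$$\mathbb P(|X_k-\widetilde X_k|\ge\sigma/3)\ge1/12,\qquad k=1,2.$$

Both events occur with probability at least $1/144$. In that case, three of the four sums

$$X_1+X_2,\quad\widetilde X_1+X_2,\quad X_1+\widetilde X_2,\quad\widetilde X_1+\widetilde X_2$$

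are pairwise at least $\sigma/3$ apart. Two of the three share a nearest point in $\{0,1\}$, so $h\ge\sigma/6$ at one of them. Each sum has the law of $B^\top y$. Therefore $\mathbb P(h(B^\top y)\ge\sigma/6)\ge c_0$, and $\sigma/6\ge c_0e$.

*Case 2: $\sigma<e/92$.* Define

$$s=\frac13\sum_{i\ne j}y_i,\qquad s'=s+\frac16\sum_{i\ne j}u_iy_i,\qquad(t_1,t_2,t_3,t_4)=(s,\ s+y_j,\ s',\ s'+y_j),$$

and let $\eta=\max\{|\mathbf 1^\top y-1|,h(t_1),\dots,h(t_4)\}$. We have $e\le|y_j-1|+6|s'-s|$, and we claim that $e\le46\eta$.

Suppose $\eta\ge1/4$. All $t_k$ lie in $[-\eta,1+\eta]$, so $e\le8+14\eta\le46\eta$.

Suppose $\eta<1/4$, and let $z_k\in\{0,1\}$ be nearest to $t_k$. Since $\mathbf 1^\top y=t_2+2t_1$, we have $|z_2+2z_1-1|\le4\eta<1$. Thus $z_1=0$, $z_2=1$ and $|y_j-1|\le2\eta$. It follows that $|z_4-z_3-1|\le4\eta<1$, so $z_3=0$ and $|s'-s|\le2\eta$. Hence $e\le14\eta$, which proves the claim.

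If $\eta=|\mathbf 1^\top y-1|$, we are done. Otherwise $\eta=h(t_k)$ for some $k$. By Chebyshev's inequality, each of $\sum_{i\ne j}B_iy_i$ and $\sum_{i\ne j}B_i'y_i$ is within $\sigma$ of its mean with probability at least $3/4$. Independently, the $j$th entry takes each of its two values with probability at least $1/6$. So, with probability at least $1/8$, one of $B^\top y$ and $B'^\top y$ is within $\sigma$ of $t_k$. On that event, $H\ge\eta-\sigma\ge e/92$. □

**Proof of Theorem 1.** We omit the subscripts $p,\tau$ and assume $w<\infty$. Write $F_0=\sum_{i=1}^Nm_i\delta_{x_i}$. Let $\mathcal C$ be the set of distributions $F$ that admit a coupling satisfying (5). It is convex, since couplings can be mixed. It is weakly closed, since couplings with converging marginals are tight and the left side of (5) is lower semicontinuous.

*Step 1: appending labels.* Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$, and define

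$$\widetilde F_0=\sum_{i=1}^Nm_i\,\delta_{(x_i,\,Ne_i,\,0)}\quad\text{on }\mathbb R^n\times\mathbb R^N\times\mathbb R.$$

By (E) and the Hahn–Banach theorem, $\mathcal A(F_0)$ lies in the closed convex hull of the $\mathbb R^n$-marginals of $\mathcal A(\widetilde F_0)$. It therefore suffices to take $(\xi,S,U)\sim\widetilde F\in\mathcal A(\widetilde F_0)$ and show that $\mathrm{law}(\xi)\in\mathcal C$.

In the same way, (U) places $v_\#\widetilde F$ in the closed convex hull of $\mathcal A(v_\#\widetilde F_0)$ whenever $\|v\|_*=1$. Consequently,

$$\mathrm W(v_\#\widetilde F,v_\#\widetilde F_0)\le w\qquad\text{if }\|v\|_*=1\text{ and }v_\#\widetilde F_0(\{0,1\})=1.\tag{A1}$$

The last coordinate gives $[U]\le w$. Put $Y=S/N$. For $z\in\{0,1\}^N$ we have $\|z/N\|_*\le1$, so some $\gamma\in[0,1]$ makes $(0,z/N,\gamma)$ a dual unit vector. Applying (A1) and removing the term $\gamma U$ gives

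$$\mathrm W\big(\mathrm{law}(z^\top Y),\mathrm{Bernoulli}(z^\top m)\big)\le2w.\tag{A2}$$

In particular, $[h(z^\top Y)]\le2w$ and $[\mathbf 1^\top Y-1]\le2w$.

*Step 2: recovering a label.* Set $J=j(Y)$. For $u\in[-1,1]^N$, apply Lemma A1 conditionally on $Y$, with $B$ and $B'$ independent of $Y$. Conditioning on $B$ and $B'$ in Step 1 gives $[H]\le6w$. The lemma gives $[H]^p\ge c_0^{1+p}[u^\top Y-u_J]^p$. Therefore, with $C_1=6/c_0^2$,

$$[u^\top Y-u_J]\le C_1w\qquad\text{for all }u\in[-1,1]^N.\tag{A3}$$

Let $m'$ be the law of $J$, and let $z$ be the indicator of $\{i:m_i'>m_i\}$. Then $t=z^\top(m'-m)$ is the total variation distance between $m'$ and $m$. Since $\tau\ge1$, (A2) and (A3) imply

$$t^{1/p}=\mathrm W\big(\mathrm{Bernoulli}(z^\top m'),\mathrm{Bernoulli}(z^\top m)\big)\le(C_1+2)w.$$

Choose $I\sim m$ with $\mathbb P(I\ne J)=t$, and set $\zeta=x_I$. This coupling does not depend on a direction.

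*Step 3: bounding the displacement.* Fix $\|\beta\|_*=1$. Let $R=\max\{1,\max_i|\beta^\top x_i|\}$ and $u_i=\beta^\top x_i/R$. The functional $(\beta,-Ru/N,0)$ vanishes on $\operatorname{supp}\widetilde F_0$, and its dual norm lies in $[1,2R]$. After normalization, (A1) gives $[\beta^\top\xi-Ru^\top Y]\le2Rw$. Thus

$$\begin{aligned}[\beta^\top(\xi-\zeta)]&\le[\beta^\top\xi-Ru^\top Y]+R[u^\top Y-u_J]+R[u_J-u_I]\\&\le2Rw+C_1Rw+2Rt^{1/p}\le(3C_1+6)Rw.\end{aligned}$$

This proves (5) with $C=3C_1+6$. □

**Proof of Corollary 1.** Apply Theorem 1 with $p=\tau=1$ to the coordinate directions. Both vectors lie in the cube, so the truncation is inactive and $\mathbb E\|\xi-\zeta\|_1\le nCw_{1,1}$.

We finish with the standard volume bound. An $\ell_1$ ball of radius $r$ has volume $(2r)^n/n!\le(2\mathrm er/n)^n$. Take $r=n(2DN)^{-1/n}/(2\mathrm e)$. The balls of this radius around the atoms of $F_0$ contain $\xi$ with probability at most $1/2$. Hence $\mathbb E\|\xi-\zeta\|_1\ge r/2$, and the claim holds with $c=1/(8\mathrm eC)$. □

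**Proof of Theorem 2.** *Sufficiency.* Under (6), the elements of $\mathcal A(F_0,\varepsilon)$ are given by

$$\int\varphi\,\mathrm dF=\mathbb E\int\varphi(\zeta+\varepsilon y)\,K(\mathrm dy).\tag{A4}$$

Take admissible pairs $(\zeta_j,K_j)$ and radii $\varepsilon_j\to\varepsilon\in[0,\infty)$. By tightness and the Skorokhod representation, we may pass to a subsequence that converges almost surely to an admissible pair $(\zeta,K)$. All total masses have mean one, so they converge in $L^1$ by Scheffé's lemma. Hence (A4) passes to the limit for bounded continuous $\varphi$. Taking $\varepsilon_j=1$ gives (R1). For $\varepsilon=0$ the limit is $\mathbb E[K(\mathbb R^n)\delta_\zeta]\ll F_0$, which gives (R2).

Let $T:\mathbb R^n\to\mathbb R^k$ be a reduction with linear part $Q$. Then

$$T_\#\mathbb E[\delta_\zeta*K]=\mathbb E[\delta_{T\zeta}*Q_\#K],$$

which proves one inclusion in (3). Conversely, let $\zeta'\sim T_\#F_0$ and $\mathrm{law}(K')\in\mathcal K_k$. Choose a law in $\mathcal K_n$ whose image is $\mathrm{law}(K')$. Sampling from the two regular conditional distributions yields an admissible pair $(\zeta,K)$ with $(T\zeta,Q_\#K)=(\zeta',K')$. This proves the other inclusion.

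*Necessity.* Let $\mathcal A$ be regular and projective.

*Step 1: separating location from displacement.* For $\mu\in\mathcal M(\mathbb R^m)$, $Z_0\sim\mu$ and $\varepsilon\in(0,1)$, define a set of laws on $\mathbb R^m\times\mathbb R^n$ by

$$\Gamma_n^\varepsilon(\mu)=\{\mathrm{law}(\varepsilon S,\Delta):\mathrm{law}(S,\Delta)\in\mathcal A(\mathrm{law}(Z_0/\varepsilon,0))\}.$$

By projectivity, its first marginals form $\mathcal A(\mu,\varepsilon)$ and its second marginals form $\mathcal A(\delta_0)$.

Choose $b_\varepsilon\in[1-\varepsilon,1]$ with $\|(\varepsilon,b_\varepsilon)\|_*=1$. The map $(s,y)\mapsto\varepsilon s+b_\varepsilon y$ from $\mathbb R^{2m}$ to $\mathbb R^m$ is a reduction. Indeed, it is a contraction by Hölder's inequality in each coordinate. If $(\alpha_1,\alpha_2)$ is a unit vector with $\varepsilon\alpha_1+b_\varepsilon\alpha_2=1$, then $x\mapsto(\alpha_1x,\alpha_2x)$ is an isometric right inverse. Therefore

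$$\mathcal A(\mu)=\{\mathrm{law}(Z+b_\varepsilon\Delta):\mathrm{law}(Z,\Delta)\in\Gamma_m^\varepsilon(\mu)\}.\tag{A5}$$

Writing $Z=(Z+b_\varepsilon\Delta)-b_\varepsilon\Delta$ and using (R1), we obtain

$$\bigcup_{0<\varepsilon<1}\mathcal A(\mu,\varepsilon)\ \text{ is tight}.\tag{A6}$$

It follows that $\bigcup_\varepsilon\Gamma_n^\varepsilon(\mu)$ is tight for every $n$. Let $\Gamma_n(\mu)$ be the set of weak limits of sequences $\gamma_j\in\Gamma_n^{\varepsilon_j}(\mu)$ with $\varepsilon_j\downarrow0$. This set is nonempty and compact. Its first marginals are absolutely continuous with respect to $\mu$ by (R2), and its second marginals lie in $\mathcal A(\delta_0)$. Passing to convergent subsequences in (A5) gives

$$\mathcal A(\mu)=\{\mathrm{law}(Z+\Delta):\mathrm{law}(Z,\Delta)\in\Gamma_m(\mu)\}.\tag{A7}$$

Let $P$ be a coordinate selection and $Q:\mathbb R^n\to\mathbb R^k$ a linear reduction. Then $P\times Q$ is a reduction, so it maps $\Gamma_n^\varepsilon(\mu)$ onto $\Gamma_k^\varepsilon(P_\#\mu)$. By tightness, preimages of a convergent sequence have a convergent subsequence. Hence

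$$(P\times Q)_\#\Gamma_n(\mu)=\Gamma_k(P_\#\mu).\tag{A8}$$

*Step 2: Borel changes of location.* Let $g:\mathbb R^m\to\mathbb R^l$ be Borel and put $\mu'=\mathrm{law}(Z_0,g(Z_0))$. By absolute continuity, every element of $\Gamma_n(\mu')$ has the form $\mathrm{law}(Z,g(Z),\Delta)$. Applying (A8) to each of the two location blocks gives

$$(g\times\mathrm{id})_\#\Gamma_n(\mu)=\Gamma_n(g_\#\mu).\tag{A9}$$

*Step 3: independent randomization.* Let $\lambda$ be the uniform law on $[0,1]$, and let $\mathrm{law}(Z,\Delta)\in\Gamma_n(\mu)$. We claim that

$$\mathrm{law}(Z,U',\Delta)\in\Gamma_n(\mu\otimes\lambda)\quad\text{if }U'\sim\lambda\text{ is independent of }(Z,\Delta).\tag{A10}$$

By (A8), there is some $V$ with $\mathrm{law}(Z,V,\Delta)\in\Gamma_n(\mu\otimes\lambda)$. Put $V_k=kV\bmod1$ for $k\in\mathbb N$. Multiplication by $k$ modulo one preserves $\lambda$, so (A9) gives $\mathrm{law}(Z,V_k,\Delta)\in\Gamma_n(\mu\otimes\lambda)$.

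Let $\varphi$ and $\psi$ be bounded and continuous. Since $\mathrm{law}(V)\ll\lambda$, the signed measure $\mathbb E[\varphi(Z,\Delta)\delta_V]$ has an integrable density. The Riemann–Lebesgue lemma for periodic functions gives

$$\mathbb E[\varphi(Z,\Delta)\psi(V_k)]\to\mathbb E[\varphi(Z,\Delta)]\int\psi\,\mathrm d\lambda.$$

The set $\Gamma_n(\mu\otimes\lambda)$ is closed, so (A10) follows.

*Step 4: the budget.* Each element of $\Gamma_n(\lambda)$ has an absolutely continuous first marginal. It can thus be written as $\lambda(\mathrm du)K_u(\mathrm dy)$, with finite measures $K_u$ that are unique for almost every $u$. Let $\mathcal K_n$ consist of the resulting laws of $K_U$, where $U\sim\lambda$. We claim that, for every $\mu$,

$$\Gamma_n(\mu)=\{\mathbb E[\delta_Z\otimes K]:Z\sim\mu,\ \mathrm{law}(K)\in\mathcal K_n\}.\tag{A11}$$

For "$\subseteq$", write $\mu=g_\#\lambda$ with $g$ Borel and apply (A9).

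For "$\supseteq$", take such a pair $(Z,K)$, and choose a kernel $K_u$ as above with $\mathrm{law}(K_U)=\mathrm{law}(K)$. Let $U'\sim\lambda$ be independent of $U$. The transfer theorem (Kallenberg (2002), Theorem 6.10) provides a Borel map $g$ such that $(g(U,U'),K_U)$ has the law of $(Z,K)$. By (A10), $\mathbb E[\delta_{(U,U')}\otimes K_U]\in\Gamma_n(\lambda\otimes\lambda)$. Applying (A9) with this $g$ proves the claim.

Equations (A7) and (A11) give (6). Equation (A8) gives the required compatibility of the sets $\mathcal K_n$ with linear reductions.

*Step 5: compactness of the budget.* The mean measures $\mathbb E[K]$ lie in the tight set $\mathcal A(\delta_0)$. Given $\eta>0$, choose radii $r_j$ such that $\mathbb E[K(\|y\|>r_j)]\le\eta4^{-j}$ throughout $\mathcal K_n$. The compact set of measures

$$\{\nu:\nu(\mathbb R^n)\le1/\eta,\ \ \nu(\|y\|>r_j)\le2^{-j}\text{ for all }j\ge1\}$$

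contains $K$ with probability at least $1-2\eta$. Thus $\mathcal K_n$ is tight.

The total masses are uniformly integrable. Otherwise there are $\eta>0$, random measures $K^j$ with laws in $\mathcal K_n$, and events $E_j$ with $\mathbb P(E_j)\to0$ and $\mathbb E[K^j(\mathbb R^n)\mathbb 1_{E_j}]\ge\eta$. Choose $Z_j\sim\lambda$ with $E_j=\{Z_j\le\mathbb P(E_j)\}$ almost surely. By (A11), the measures $\mathbb E[\delta_{Z_j}\otimes K^j]$ have a limit point in $\Gamma_n(\lambda)$. Its first marginal has an atom at zero, contradicting absolute continuity.

Finally, take a convergent sequence in $\mathcal K_n$. Realize it on $([0,1],\lambda)$ so that $K_u^j\to K_u$ for almost every $u$. The measures $\lambda(\mathrm du)K_u^j(\mathrm dy)$ lie in $\Gamma_n(\lambda)$ by (A11). By uniform integrability, they converge to $\lambda(\mathrm du)K_u(\mathrm dy)$. This limit lies in $\Gamma_n(\lambda)$, so $\mathrm{law}(K_U)\in\mathcal K_n$. Hence $\mathcal K_n$ is closed and therefore compact. □

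**Proof of Proposition 1.** Apply the hypothesis to the distance from the support of $\mathrm{law}(\zeta/\varepsilon)$. It shows that $\operatorname{dist}(\xi,\operatorname{supp}F_0)/\varepsilon$ has its law in the tight set $\mathcal A(\delta_0)$ whenever $\mathrm{law}(\xi)\in\mathcal A(F_0,\varepsilon)$. Every limit as in (R2) is therefore concentrated on the support of the nominal distribution.

Let $F_j\to F$ be as in (R2), and let $E$ be a nonempty compact set with $F_0(E)=0$. The distribution $\widetilde F_0=\mathrm{law}(\zeta,1/\operatorname{dist}(\zeta,E))$ is supported in the closed set

$$\Sigma=\{(x,t):t\operatorname{dist}(x,E)=1\}.$$

Lift $F_j$ to $\widetilde F_j\in\mathcal A(\widetilde F_0,\varepsilon_j)$. By (A6), whose proof did not use (R2), a subsequence converges. Its limit has first marginal $F$ and is concentrated on $\Sigma$. Thus $F(E)=0$, and inner regularity gives $F\ll F_0$. □

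**Proof of Theorem 3.** *(i) ⇒ (ii).* The rule $\mathcal A(F_0)=\mathbb B_d(F_0,1)$ is projective, and (4) gives $\mathcal A(F_0,\varepsilon)=\mathbb B_d(F_0,\varepsilon)$. A limit as in (R2) lies in every closed ball around $F_0$, so it equals $F_0$. Theorem 2 therefore supplies a budget.

We first exclude reweighting. Let $\mathrm{law}(K)\in\mathcal K_n$ and $L=K(\mathbb R^n)$. Take $\zeta=(L,0,\dots,0)$ in (A4) and let $\varepsilon\downarrow0$. The limit must be $\mathrm{law}(\zeta)$, so $\mathbb E[L\varphi(L)]=\mathbb E[\varphi(L)]$ for all bounded continuous $\varphi$. Hence $L=1$ almost surely.

Set $\mathcal D_n=\mathbb B_d(\delta_0,1)$. We claim that

$$\mathbb B_d(F_0,\varepsilon)=\{\mathrm{law}(\zeta+\varepsilon\Delta):\zeta\sim F_0,\ \mathrm{law}(\Delta)\in\mathcal D_n\}.\tag{A12}$$

For "$\subseteq$", draw $\Delta$ from $K$ conditionally on $(\zeta,K)$. Its law is $\mathbb E[K]\in\mathcal D_n$.

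For "$\supseteq$", let $\mathrm{law}(\Delta)\in\mathcal D_n$. Negation is a reduction, so $\mathrm{law}(-\Delta)\in\mathcal D_n$. By symmetry of the metric, $\delta_0\in\mathbb B_d(\mathrm{law}(-\Delta),1)$. Thus $\delta_0=\mathbb E[\delta_{\zeta'}*K]$ for an admissible pair with $\mathrm{law}(\zeta')=\mathrm{law}(-\Delta)$. This forces $K=\delta_{-\zeta'}$ almost surely. Hence $\mathrm{law}(\delta_\Delta)\in\mathcal K_n$, and (A4) allows any coupling of $\Delta$ with $\zeta$.

By scaling, the gauge of $\mathcal D_n$ is $\mathcal N_n(\Delta)=d_n(\delta_0,\mathrm{law}(\Delta))$. Then (A12) gives (7). Finally,

$$\mathcal N_n(\Delta+\Delta')\le d_n(\delta_0,\mathrm{law}(\Delta))+d_n(\mathrm{law}(\Delta),\mathrm{law}(\Delta+\Delta'))\le\mathcal N_n(\Delta)+\mathcal N_n(\Delta'),$$

which gives the convexity required of a displacement body.

*(ii) ⇒ (i), and the last assertion.* A displacement body is symmetric under negation and convex, so it contains $\delta_0$. Its gauge is therefore symmetric, homogeneous and subadditive. By closedness, $\mathcal N_n(\Delta)\le\varepsilon$ if and only if $\mathrm{law}(\Delta/\varepsilon)\in\mathcal D_n$. In particular, the gauge is lower semicontinuous under convergence in law. By tightness, it vanishes only at $\Delta=0$.

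The couplings of two fixed laws form a compact set, so the minimum in (7) is attained. Gluing couplings gives the triangle inequality. Thus (7) defines a metric whose balls are (A12). These are the sets generated by the budget $\mathcal K_n=\{\mathrm{law}(\delta_\Delta):\mathrm{law}(\Delta)\in\mathcal D_n\}$, and Theorem 2 gives (i). □

### A.2 Proofs for Section 4

**Proof of Theorem 4.** The implication (i) ⇒ (ii) holds because the norm satisfies (2).

*(iii) ⇒ (i).* We adapt the argument of Huang et al. (2026, Theorem 2). Constant losses are trivial, and otherwise we may rescale so that $\mathrm{Lip}(f)=1$. By (iii), $\mathcal N_1(f(\xi)-f(\zeta))\le\mathcal N_n(\xi-\zeta)$. This gives "$\le$" in (8).

Conversely, a law in the one-dimensional ball can be realized as $X$ with $\mathcal N_1(X-f(\zeta))\le\varepsilon$. By (2) and measurable selection, there is $\Delta$ with $\|\Delta\|\le(X-f(\zeta))_+$ and $f(\zeta+\Delta)=\max\{X,f(\zeta)\}$. Then $\mathcal N_n(\Delta)\le\varepsilon$, and monotonicity of $\rho$ gives "$\ge$".

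*(ii) ⇒ (iii).* Write $\preceq$ for the usual stochastic order. For each $Y$, the functional $X\mapsto\mathbb 1\{Y\preceq X\}$ is law-invariant and monotone. So (8) implies that every loss distribution attainable on either side is dominated by one attainable on the other. Taking $F_0=\delta_0$ yields

$$\mathrm{law}(\Delta)\in\mathcal D_n\ \Longrightarrow\ \|\Delta\|\preceq X\text{ for some }X\text{ with }\mathrm{law}(X)\in\mathcal D_1.\tag{A13}$$

Call $R\ge0$ *maximal* if its law lies in $\mathcal D_1$ and no other law in $\mathcal D_1$ dominates it. The variable $X$ in (A13) can be chosen maximal: maximize $\mathbb E[\arctan X]$ over the compact set of eligible laws.

We claim that $\mathrm{law}(Ru)\in\mathcal D_n$ for every maximal $R$ and every random unit vector $u$, with any joint law. Since $\mathcal D_n$ is closed, we may assume $u=u_I$, where $I$ takes values in $\{1,\dots,m\}$ and the $u_i$ are fixed unit vectors.

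For $M>0$, take $F_0=\mathrm{law}(MIu_I)$. The unit ball around $\mathrm{law}(MI)$ contains $\mathrm{law}(MI+R)$. Hence there is a pair $(I_M,\Delta_M)$, with $\mathrm{law}(I_M)=\mathrm{law}(I)$ and $\mathrm{law}(\Delta_M)\in\mathcal D_n$, such that

$$MI+R\preceq\|MI_Mu_{I_M}+\Delta_M\|.\tag{A14}$$

Along some sequence $M\to\infty$, these pairs converge in law to a pair $(I',\Delta')$ with $\mathrm{law}(\Delta')\in\mathcal D_n$. Let $\beta_i$ be the gradient of the norm at $u_i$, which exists because $1<a<\infty$. Then $\|Miu_i+y\|-Mi\to\beta_i^\top y$ locally uniformly in $y$.

Compare the upper tails in (A14) at $Mi+t$, pass to the limit, and cancel $\mathbb P(I>i)$. For all but countably many $t$, and hence for all $t$ by right-continuity,

$$\mathbb P(I=i,\ R>t)\le\mathbb P(I'=i,\ \beta_i^\top\Delta'>t).\tag{A15}$$

Summing over $i$ and using (A13) gives

$$R\preceq\beta_{I'}^\top\Delta'\le\|\Delta'\|\preceq X,\qquad\mathrm{law}(X)\in\mathcal D_1.$$

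By maximality, all four variables have the same law. Thus $\beta_{I'}^\top\Delta'=\|\Delta'\|$ almost surely, and strict convexity of the norm gives $\Delta'=\|\Delta'\|u_{I'}$. Each inequality in (A15) must also be an equality. Therefore $\mathrm{law}(Ru_I)=\mathrm{law}(\Delta')\in\mathcal D_n$, as claimed.

Now suppose $\|\Delta\|\preceq R$ for a maximal $R$, and couple them so that $\|\Delta\|\le R$. The vector $(\Delta,(R^a-\|\Delta\|^a)^{1/a})$ has norm $R$, so its law lies in $\mathcal D_{n+1}$. Discarding the last coordinate gives $\mathrm{law}(\Delta)\in\mathcal D_n$. Together with (A13), this proves that for every $n\ge1$,

$$\mathcal D_n=\{\mathrm{law}(\Delta):\|\Delta\|\preceq R\text{ for some maximal }R\}.$$

Both assertions in (iii) follow. □

For Theorem 5 we use the classical characterization of homogeneous means.

**Lemma A2** (Hardy et al. (1952), Theorems 83 and 84). *Let $\psi$ be continuous and strictly increasing on $(0,\infty)$. Suppose that $X\mapsto\psi^{-1}(\mathbb E[\psi(X)])$ is positively homogeneous on positive random variables with finitely many values. Then $\psi$ is an affine function of $\log t$ or of $t^q$ for some $q\ne0$.*

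**Proof of Theorem 5.** *(ii) ⇒ (i).* By Minkowski's inequality, the worst-case expectation is at most

$$b+\kappa\big((\mathbb E\|\zeta-x_0\|^p)^{1/p}+c\varepsilon\big)^p.$$

This value is attained by a dilation about $x_0$, or by a translation if $\zeta=x_0$ almost surely.

*(i) ⇒ (ii).* Iterating (9) shows that $f$ grows at least like a positive multiple of $\|x\|^r$, where $r=\log_2\theta>1$. Thus $f$ has a unique minimizer $x_0$, and we put $b=f(x_0)$. The gradient of a differentiable, strictly convex, superlinear function is a homeomorphism of $\mathbb R^n$ (Rockafellar (1970), Theorems 26.5 and 26.6). Taking $F_0=\delta_0$ in (i) gives

$$\sup_{\mathrm{law}(\Delta)\in\mathcal D_n}\mathbb E|f(\varepsilon_0\Delta)|<\infty.\tag{A16}$$

In particular, these displacements are bounded in $L^r$ and uniformly integrable. For bounded random vectors $Z$, define

$$\sigma(Z)=\sup\{\mathbb E[Z^\top\Delta]:\mathrm{law}(\Delta)\in\mathcal D_n\}.$$

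*Step 1: differentiation at radius zero.* Let $\zeta$ take finitely many values, and write $R_x(y)=f(x+y)-f(x)-\nabla f(x)^\top y$. For each $\eta>0$ there are $s,M>0$ such that, for all $x$ in the range of $\zeta$,

$$0\le R_x(y)\le\eta\|y\|+M\|y\|\mathbb 1_{\{\|y\|>s\}}+f(2y)\mathbb 1_{\{\|y\|\ge r_0\}}.$$

This follows from differentiability for small $y$, local boundedness for intermediate $y$, and $2f(x+y)\le f(2x)+f(2y)$ for large $y$.

Take $y=\varepsilon_k\Delta$ with $\varepsilon_k=2^{-k-1}\varepsilon_0$ for $k\ge1$. By (9), the last term is at most $\theta^{-k}|f(\varepsilon_0\Delta)|$. Since $\theta>2$, uniform integrability and (A16) give $\mathbb E[R_\zeta(\varepsilon_k\Delta)]=o(\varepsilon_k)$, uniformly over admissible $\Delta$. Hence

$$\sigma(\nabla f(\zeta))=\lim_{k\to\infty}\frac{\Phi(\mathbb E[f(\zeta)],\varepsilon_k)-\mathbb E[f(\zeta)]}{\varepsilon_k}.$$

Put $H=f\circ(\nabla f)^{-1}$. We have shown that some function $g:[b,\infty)\to\mathbb R$ satisfies

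$$\sigma(Z)=g(\mathbb E[H(Z)])\qquad\text{for all finitely valued }Z.\tag{A17}$$

*Step 2: the exponent.* For a constant vector $z$, scalar reduction gives $\sigma(z)=c\|z\|_*$, where $c=\sup\{\mathbb EX:\mathrm{law}(X)\in\mathcal D_1\}\in[0,\infty)$. The range of $H$ is $[b,\infty)$. If $c=0$, then $g=0$, and (A17) forces $\mathcal D_n=\{\delta_0\}$, contrary to nondegeneracy. So $c>0$.

For $\|v\|_*=1$, the function $\psi(t)=H(tv)$ is continuous, starts at $b$, and tends to infinity. It is injective because $g(\psi(t))=ct$. Thus it is an increasing bijection from $[0,\infty)$ to $[b,\infty)$, and $g=c\psi^{-1}$. In particular, $\psi$ does not depend on $v$, and (A17) becomes

$$\sigma(Z)=c\,\psi^{-1}\big(\mathbb E[\psi(\|Z\|_*)]\big).$$

The functional $\sigma$ is positively homogeneous and $\psi(0)$ is finite. Lemma A2 therefore gives $\psi(t)=b+\alpha t^q$ with $\alpha,q>0$. Applying subadditivity of $\sigma$ to $v\mathbb 1_E$ and $v\mathbb 1_{E^c}$, with $\mathbb P(E)=1/2$, gives $q\ge1$. We now have

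$$\sigma(Z)=c\big(\mathbb E\|Z\|_*^q\big)^{1/q},\qquad f(x)-b=\alpha\|\nabla f(x)\|_*^q.\tag{A18}$$

If $q=1$, Gronwall's inequality along rays from $x_0$ makes $f$ constant, contradicting strict convexity. Hence $q>1$. Let $p$ be its conjugate exponent.

*Step 3: the metric.* The random vectors with law in $\mathcal D_n$ form a closed, bounded, convex subset of $L^1(\Omega;\mathbb R^n)$. The same holds for $\{\Delta:\mathbb E\|\Delta\|^p\le c^p\}$. By (A18), their support functions agree on finitely valued $Z$, and hence on all bounded $Z$ by uniform approximation. The two sets are equal by the Hahn–Banach theorem. Equation (7) gives $d_n=\mathrm W_p/c$.

*Step 4: the loss.* Let $\varphi=(f-b)^{1/p}$. By (A18), away from $x_0$ its gradient has constant dual norm $\gamma=\alpha^{-1/q}/p$. Integration along rays gives $\varphi(x)\le\gamma\|x-x_0\|$.

For $0<\gamma'<\gamma$, the function $y\mapsto\varphi(y)+\gamma'\|y-x\|$ attains its minimum. At any $y\ne x_0$, it decreases in a direction of steepest descent of $\varphi$. The minimizer is therefore $x_0$, and $\gamma'\|x-x_0\|\le\varphi(x)$. Letting $\gamma'\uparrow\gamma$ gives $f(x)=b+\gamma^p\|x-x_0\|^p$. □
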